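\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\cO}{\mathcal O}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\newcommand{\cU}{\mathcal U}
\newcommand{\cC}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\newcommand{\mom}[1]{[\![#1]\!]}
\newcommand{\fl}[1]{\Vert #1\Vert_\flat}

\title[The sample complexity of ARMA order selection]
{The sample complexity of model order selection for one dimensional ARMA models:
a polynomial time subspace approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
How many observations are needed to find the order of a given Gaussian ARMA process? Let $\Delta$ be the $H^2$ distance from its transfer function to the models of lower order. For processes whose spectral density lies between two fixed positive constants, we show that the answer is $\Delta^{-2+o(1)}$, for each process individually and however large its order. The upper bound is attained in polynomial time from one trajectory, with no prior bound on the order or on the moduli of the roots. The procedure also returns an ARMA model whose error is of parametric size, up to logarithms. Existing finite sample guarantees require the smallest nonzero Hankel singular value to exceed the norm of the noise, which can take $\Delta^{-4}$ observations.
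\end{abstract}

\maketitle

{\bf Keywords:} ARMA models, Order selection, Subspace methods, Hankel operators, Sample complexity.

\section{Introduction}

A Gaussian ARMA process is a stationary sequence $(x_\tau)_{\tau\in\mathbb Z}$ that obeys a recursion
\begin{equation}\label{arma}
x_\tau=\sum_{i=1}^p a_ix_{\tau-i}+\sum_{j=1}^q b_je_{\tau-j}+e_\tau ,
\end{equation}
where the $e_\tau$ are independent centered Gaussian variables of variance $\sigma^2>0$. We take $a(z)=1-\sum a_iz^i$ and $b(z)=1+\sum b_jz^j$ coprime and of exact degrees $p$ and $q$. The polynomial $a$ has no zero in the closed unit disc, and $b$ has none in the open disc. The transfer function is $g=\sigma b/a$, the spectral density is $f=|g|^2$, and the \emph{order} is $k=\max(p,q)$, the dimension of a minimal state space representation. Given $x_1,\dots,x_n$, one would like to
\begin{enumerate}
\item find $k$ from as few observations as possible;
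\item fit a model of that order without maximizing a nonconcave likelihood.
\end{enumerate}

Consistent order estimators have long been known. They are based on penalized likelihood \cite{Hannan}, on regressions \cite{HR}, or on the singular values of a matrix relating past and future \cite{Bauer}. Error exponents for autoregressions are studied in \cite{BG}. In all these results the model is fixed and $n$ tends to infinity. Following Fazel et al.\ \cite{FAZ}, Chr\'etien, Wei and Al-sarray \cite{CWA} proposed to address (1) and (2) together, by regressing the future on the past under a nuclear norm penalty. Their analysis concerns the Frobenius error of the regression matrix and does not say when the order is found.

Since then, finite sample analyses of low rank Hankel estimators have been developed, mostly for systems with observed inputs \cite{SRD,Lee,SOF,DM,ZJP}; see also \cite{Hok}. Where they certify the order, they compare the $k$th singular value $\sigma_k$ of a Hankel matrix of size $t\ge k$ with a norm of the noise. That norm is at least of order $\sqrt{t/n}$, so at least $k/\sigma_k^2$ observations are required. Zheng, Jedra and Prouti\`ere \cite[Theorem 5.3]{ZJP} prove an explicit bound of this kind, and leave open the fundamental limits of rank estimation.

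There is one obvious obstruction. If $g$ is at distance $\Delta$ from a model of lower order, about $\Delta^{-2}$ observations are needed to tell the two apart. The purpose of this paper is to show that, for spectral densities bounded above and below, there is essentially no other obstruction, statistical or computational. Estimating a model with $2k$ parameters to accuracy $\Delta$ typically takes $k/\Delta^2$ observations. So the order can be known long before the model is known to the accuracy that separates it from lower orders.

The method is a subspace method that repeatedly removes the directions already detected, and looks for the others in a space where the noise is smaller. It rests on a pointwise inequality for the range of the Hankel operator. This inequality is close to the duality theory of $H^2$ rational approximation \cite{BS,BCQ}; in \cite{BCQ}, sup norms of Hankel singular vectors are used to bound the approximation error in the opposite direction. Lee \cite{Lee} thresholds Hankel matrices at several scales in order to estimate an impulse response. Our nested correction steps resemble multigrid cycles \cite{Hack}, and the use of independent subsamples in the factors of a product is familiar from functional estimation \cite{NR}.

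\section{The subspace method}

\subsection{Recall on the Hardy space}\label{hardy}
We identify a real square summable sequence $(u_j)_{j\ge0}$ with the function $u(z)=\sum u_jz^j$, and write $H^2$ for this real Hilbert space. Thus $\R^t\subset H^2$ is the space of polynomials of degree less than $t$, and finite matrices are extended by zero. The symbol $\|\cdot\|$ denotes Hilbert and operator norms, and $\|\cdot\|_F$ the Frobenius norm. The norms $\|\cdot\|_{L^\ell}$ and $\|\cdot\|_\infty$ refer to the unit circle with its uniform probability measure. We write $P_V$ for the orthogonal projector on $V$, $P_t$ for the one on $\R^t$, $\one$ for the constant function, and $S$ for the backward shift, $(Su)_j=u_{j+1}$.

All Blaschke products below are finite and have real coefficients. One of degree $j$ has the form $\Theta=\pm z^ja_*(1/z)/a_*(z)$, and $(\Theta H^2)^\perp=\{\pi/a_*:\deg\pi<j\}$. We use the following classical facts \cite{Peller,Sarason}.

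\begin{itemize}
\item[(H1)] (M.~Riesz) For $\ell\ge2$, the projection on nonnegative frequencies has norm $O(\ell)$ on $L^\ell$. The same then holds for $P_{\Theta H^2}$ and $P_t$.
\item[(H2)] (Nevanlinna--Pick, Sarason) If $\deg\Theta=j$ and $u\in H^\infty\setminus\Theta H^\infty$, then $u+\Theta H^\infty$ has a unique element of least sup norm. It is a positive multiple of a Blaschke product of degree less than $j$. By uniqueness, its coefficients are real when those of $u$ are.
\item[(H3)] An orthonormal basis $(v_i)$ of $(\Theta H^2)^\perp$ satisfies $\sum|v_i|^2=|\Theta'|$ on the circle.
\end{itemize}
If $v\perp\Theta H^2$ and $\ell$ is even, then $v^{\ell/2}\perp\Theta^{\ell/2}H^2$. So (H3) gives
\begin{equation}\label{nik}
\|v\|_\infty\le\big(\tfrac\ell2\|\Theta'\|_\infty\big)^{1/\ell}\,\|v\|_{L^\ell}.
\end{equation}
With $\Theta=z^t$ this applies to $v\in\R^t$.

\subsection{The covariance Hankel matrix}
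For $u\in H^\infty$ let $\Gamma_u=(u_{i+j+1})_{i,j\ge0}$. Then $(\Gamma_uv)_i=\langle u,z^{i+1}v\rangle$. It follows that
\begin{equation}\label{hank}
\|\Gamma_u\Theta\|=\|P_{z\Theta H^2}u\|,\qquad \|\Gamma_uv\|\le\|u\|\,\|v\|_\infty,\qquad
\|\Gamma_u(wv)\|\le\|w\|_\infty\|\Gamma_uv\| .
\end{equation}
By Kronecker's theorem, $\Gamma_g$ has rank $k$ and kernel $BH^2$, where $B=z^ka(1/z)/a(z)$.

Let $\gamma_j=\bE x_0x_j$. The covariance between past and future is $\Gamma=(\gamma_{i+j+1})_{i,j\ge0}$. Since $\gamma_j=\sum_lg_lg_{j+l}$, we have $\Gamma u=\Gamma_g(gu)$. Our one regularity assumption is
\begin{equation}\label{bounded}
M^{-1}\le f\le M\qquad\text{for some }M\ge2 .
\end{equation}
It controls the condition number of the Toeplitz covariance matrices, which also enters the bound of \cite{CWA}. It allows roots arbitrarily close to the circle. Under \eqref{bounded}, $\|\Gamma\|\le M$ and $g$ is invertible in $H^\infty$. Hence the symmetric matrix $\Gamma$ has kernel $BH^2$ and range
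\[
\cO=(BH^2)^\perp .
\]
This $k$ dimensional, $S$-invariant space is the column space of the observability matrix, which subspace methods seek to estimate.

\subsection{Empirical Hankel matrices}
A \emph{block} with $N$ columns and origin $\tau_0$ consists of the two $t\times N$ matrices $X_{past}=(x_{\tau-1-i})$ and $X_{future}=(x_{\tau+i})$, where $0\le i<t$ and $\tau_0\le\tau<\tau_0+N$. We set
\[
\hat\Gamma=\frac1N X_{past}X_{future}^\top,\qquad G=\hat\Gamma-P_t\Gamma P_t ,
\]
so that $\bE G=0$.

\section{The estimation problem}

\subsection{The distance to lower orders}
Let $\mathcal R_j$ be the set of real rational functions with no pole in the closed disc and with numerator and denominator of degree at most $j$. It is the union of the spaces $(z\Theta H^2)^\perp$ with $\deg\Theta\le j$. For $k\ge1$, define
\begin{equation}\label{Delta}
\Delta=\inf_{g_*\in\mathcal R_{k-1}}\|g-g_*\|=\inf_{\deg\Theta<k}\|\Gamma_g\Theta\| .
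\end{equation}
The second equality follows from \eqref{hank}; compare \cite[Proposition 1]{BCQ}. Rank is lower semicontinuous, so $\Delta>0$.

Every model is a limit of models of higher order. A finite sample can therefore support only lower confidence bounds on $k$, as in the one-sided inference of \cite{Donoho}. We ask for an estimator that rarely overestimates the order of any process, and that is exact for as small an $n$ as possible.

\subsection{An example}\label{example}
For $k\ge16$, consider the seasonal model of order $k$
\begin{equation}\label{seasonal}
g(z)=1+\frac{z^{k-1}}{2\,(1-k^{-1/2}z^k)} .
\end{equation}
It satisfies \eqref{bounded} with $M=9$. We check in Section \ref{pfex} that
\begin{equation}\label{exbounds}
(8k)^{-1/2}\le\Delta\le k^{-1/2},\qquad \sigma_k(\Gamma)\le2k^{-1/2}.
\end{equation}
Both $k/\sigma_k^2$ and $k/\Delta^2$ are thus at least of order $k^2$. By the results below, the order of this model can be found from $k^{1+o(1)}$ observations. At that sample size $\sigma_k$ is smaller than the noise level $\sqrt{k/n}$ by a factor $k^{1/2-o(1)}$.

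\section{Main results}

Running times refer to real arithmetic, with eigenvalue decompositions as primitives. The convex programs that occur have polynomial size and need only be solved to inverse polynomial accuracy.

\begin{theo}\label{main}
Let $0<\alpha<1$. There are constants $c,C>0$ and a polynomial time procedure, all depending only on $\alpha$, with the following properties. The procedure maps $x_1,\dots,x_n$ to an integer $\hat k$ and an ARMA spectral density $\hat f$ of order at most $\hat k$.
\begin{enumerate}
\item[(i)] For every process \eqref{arma}, $\ \bP(\hat k>k)\le Cn^{-c}$.
\item[(ii)] Suppose that $k\ge1$, that \eqref{bounded} holds, that $n\ge M^C$ and that
\[
n\Delta^2\ge n^{\alpha}.
\]
Then, with probability at least $1-1/n$,
\[
\hat k=k\qquad\text{and}\qquad\|\hat f-f\|_{L^2}^2\le(M\log n)^C\,\frac kn .
\]
\end{enumerate}
\end{theo}

The procedure is given neither $M$ nor $\Delta$ nor a bound on $k$. The next result, which is much easier, shows that it is nearly optimal at every model.

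\begin{theo}\label{lower}
There is an absolute constant $c_0>0$ such that the following holds. Let $\hat k$ be any estimator with $\bP(\hat k>k)\le1/4$ for every process \eqref{arma}. Then for every process with $k\ge1$ satisfying \eqref{bounded},
\[
n\Delta^2\le\frac{c_0}{M^3\log^2(eM/\Delta^2)}\quad\Longrightarrow\quad\bP(\hat k=k)\le\frac12 .
\]
\end{theo}

For fixed $M$ and every $\alpha$, the number of observations needed for a given process thus lies, up to constants, between $\Delta^{-2}/\log^2(eM/\Delta^2)$ and $\Delta^{-2/(1-\alpha)}$.

We now describe the procedure and analyze its steps. The theorems are proved in Sections \ref{pf} and \ref{pflower}.

\subsection{Some notations}
Set
\begin{gather*}
\rho=n^{\alpha/12},\qquad \delta=\rho^6/\sqrt n,\qquad \nu=\delta/\rho^3,\qquad \kappa=\rho^2/\delta,\qquad
\theta_s=\rho^{-s},\qquad\varepsilon_s=\rho^{-2^{-s}},\\
t=\lfloor n/\rho^7\rfloor,\qquad N=\lfloor n/\rho^6\rfloor,\qquad m=\lceil120/\alpha\rceil,\qquad \ell=2\lceil\log n\rceil .
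\end{gather*}
The hypothesis $n\Delta^2\ge n^\alpha$ reads $\Delta\ge\delta$. Note that $\nu$ is of order $N^{-1/2}$, that $\nu\kappa=1/\rho$ and that $\rho^{-m}\le n^{-10}$. Let $L$ be the least integer with $\theta_L\le\delta/\rho$. It depends only on $\alpha$.

We write $y\lesssim y'$, or $y=\tilde O(y')$, if $\|y\|\le(M\log n)^{C'}y'$ for some $C'$ depending only on $\alpha$. Every induction below has a length bounded in terms of $\alpha$, so $C'$ may grow at each step. Since $n\ge M^C$ with $C$ large, any quantity that is $\tilde O(\varepsilon_L)$ is smaller than $1/10$.

For a random vector or scalar $y$, put $\mom{y}=(\bE\|y\|^\ell)^{1/\ell}$. Minkowski's inequality gives $\mom{y}^2\le\sum_j\mom{y_j}^2$ for any splitting of the coordinates of $y$ into groups $y_j$. Markov's inequality gives $\|y\|\le e^2\mom{y}$ with probability at least $1-n^{-4}$. ``With high probability'' means with probability $1-O(n^{-4})$.

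For a matrix $W$ with finitely many columns $w_j\in H^2$, define its \emph{height}
\[
\fl{W}=\max_{|z|=1}\Big(\sum_j|(P_tw_j)(z)|^2\Big)^{1/2}.
\]
Clearly $\fl{WZ}\le\fl W\|Z\|$ and $\fl W\le\sqrt t\,\|W\|$. By Bernstein's inequality, restricting $z$ to $\lceil4\pi t\rceil$ equally spaced points changes the maximum by at most a factor $2$. Since $t^{1/\ell}=O(1)$, a bound on $\mom{\fl W}$ only needs to be checked at each fixed $z$. Finally, (H1) and \eqref{nik} give
\begin{equation}\label{flatLp}
\fl W\lesssim\sup_{\|y\|=1}\|Wy\|_{L^\ell},\qquad\text{and hence}\qquad
\fl{P_{BH^2}W}\lesssim\fl W\ \text{ if }W=P_tW .
\end{equation}

The height governs the noise. The following lemma is proved in Section \ref{pfnoise}.

\begin{lemm}\label{noise}
Assume \eqref{bounded}. For a block with $N'$ columns and deterministic $W$ and $\varphi$,
\[
\mom{W^\top G\varphi}+\mom{W^\top G^\top\varphi}\lesssim N'^{-1/2}\,\fl W\|\varphi\| .
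\]
\end{lemm}

\subsection{The procedure}\label{proc}
Cut the first half of the sample into blocks with $N$ columns, separated by gaps of $t$ observations. From the second half, after another gap, form one long block with $\lfloor n/4\rfloor$ columns, which is reserved for $\hat f$. Each occurrence of $\hat\Gamma$ below is computed from the next unused short block. There are about $\rho^6/2$ short blocks and we use $O(\rho^4)$ of them. If $n$ is too small for this, return $\hat k=0$ and $\hat f=1$.

A \emph{stage} consists of a subspace $V\subset\R^t$ and a rule that consumes a bounded number of blocks and returns a matrix $\tilde K=P_V\tilde KP_V$. One should think of $V$ as the directions detected so far, and of $\tilde K$ as a random approximate inverse of $\Gamma$ on $V$. The \emph{corrector} of the stage is
\[
\cC=(I-\tilde K_m\hat\Gamma_m)\cdots(I-\tilde K_1\hat\Gamma_1),
\]
with all factors drawn afresh at each use. We write $\cC'$ for a second draw.

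At level $0$, take $V=\{0\}$ and $\tilde K=0$. To pass from level $s<L$ to level $s+1$, put
\[
\theta=\theta_s,\qquad\varepsilon=\varepsilon_s,\qquad\eta=\sqrt\varepsilon=\varepsilon_{s+1},\qquad\beta=\rho\theta/\delta\ge1,
\]
and perform the following steps.

\smallskip\noindent
\emph{Step 1 (covering).} Let $T=\lceil\beta^2\rceil$ and consider the quadratic form
\[
\Phi(w)=\|P_Vw\|^2+\frac1T\sum_{j=0}^{T-1}\|(I-P_V)S^jw\|^2 .
\]
Let $X_0$ be the spectral projector of its restriction to $\R^t$ for the eigenvalues in $[0,\varepsilon]$.

\smallskip\noindent
\emph{Step 2 (flattening).} Put $\zeta_i=\eta^i\sqrt n$. For $i=0,1,\dots$, as long as $\zeta_i>n^{-1/2}$, draw a corrector and solve the convex program in $t\times t$ matrices
\begin{equation}\label{program}
\min\ \frac{\fl A}{\beta}+\frac{\|Z\|}{\eta}+\frac{\|Z\|_F}{\zeta_i}+\frac{\|Z'\|_F}{\zeta_{i+1}}
\qquad\text{subject to}\qquad A+Z+Z'=\cC X_i .
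\end{equation}
Set $X_{i+1}=X_i-Z$. The number of iterations depends only on $\alpha$ and $s$. Call the last matrix $X$.

\smallskip\noindent
\emph{Step 3 (averaging).} Let $J=\lceil\rho^4\rceil$, and let $Y_1,\dots,Y_J$ be the symmetric parts of $J$ draws of $(\cC X)^\top\hat\Gamma(\cC'X)$. With $\psi(y)={\rm sign}(y)\log(1+|y|+y^2/2)$ acting on eigenvalues, set
\[
\hat\Sigma=\frac{\theta}{\sqrt J}\sum_{j=1}^J\psi\Big(\frac{Y_j}{\theta\sqrt J}\Big).
\]

\smallskip\noindent
\emph{Step 4 (thresholding).} Let $\Lambda$ be the diagonal matrix of the eigenvalues of $\hat\Sigma$ of modulus greater than $\theta/\rho$. Let $Q$ contain corresponding orthonormal eigenvectors. The next stage is
\[
V^+=V+{\rm range}(XQ),\qquad \tilde K^+=\tilde K+(\cC X)\,Q\Lambda^{-1}Q^\top(\cC'X)^\top .
\]
Here $X,Q,\Lambda$ are frozen, while $\tilde K,\cC,\cC'$ are drawn afresh from the current stage at each use. Since $\cC X-X$ has its columns in $V$, this is again a stage.

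\smallskip\noindent
\emph{The test.} At each level $0\le s\le L$, draw $\tilde K_1,\dots,\tilde K_m$ and then $\hat\Gamma_1,\dots,\hat\Gamma_m$. Accept the level if
\begin{equation}\label{test}
\|(I-\tilde K_1\hat\Gamma_1)\cdots(I-\tilde K_m\hat\Gamma_m)P_V\|\le n^{-9}.
\end{equation}
Level $0$ is always accepted. Return $\hat k=\dim V$ for the last accepted level. The estimate $\hat f$ is computed from this $V$ by three more convex programs, given in Section \ref{pffit}.

\smallskip
In Sections \ref{secdet} to \ref{secnext} we assume the hypotheses of Theorem \ref{main}(ii).

\subsection{A deterministic inequality}\label{secdet}
The next result says that a direction of $\cO$ on which $\Gamma$ is small cannot be concentrated in frequency. In view of Lemma \ref{noise}, a weak signal therefore comes with weak noise.

\begin{prop}\label{deter}
Every $v\in\cO$ satisfies
\[
\|v\|_\infty\le O\big(\sqrt M\log n\big)\,\frac{\|\Gamma v\|}{\Delta}\lesssim\frac{\|\Gamma v\|}{\delta}.
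\]
\end{prop}

\begin{proof}
Let $v\ne0$. By (H2), $gv+BH^\infty$ contains $\lambda\Theta$ with $\lambda>0$ and $\deg\Theta<k$. By \eqref{Delta},
\[
\|\Gamma v\|=\|\Gamma_g(gv)\|=\lambda\|\Gamma_g\Theta\|\ge\lambda\Delta .
\]
Moreover $v=P_{\cO}(\lambda\Theta/g)$. So (H1) gives, for every $r\ge2$,
\begin{equation}\label{Lr}
\|v\|_{L^r}\le O(r\sqrt M)\,\|\Gamma v\|/\Delta .
\end{equation}
Put $\mu=\|B'\|_\infty$. By (H3), after separating real and imaginary parts, some unit $v\in\cO$ has $\|v\|_\infty^2\ge\mu/2$. For this $v$, \eqref{nik} and \eqref{Lr} with exponent $4$ give $\mu^2/4\le2\mu\cdot O(M^6\Delta^{-4})$. Hence $\mu=O(n^8)$ and $(\ell\mu/2)^{1/\ell}=O(1)$. Now apply \eqref{nik} and \eqref{Lr} with exponent $\ell$.
\end{proof}

Suppose that $\|w\|_\infty\le\lambda\|w\|$ on a finite dimensional space $\cW\subset H^2$. An orthonormal basis $(w_i)$ of $\cW$ then satisfies $\sum|w_i|^2\le2\lambda^2$. Since $\langle S^jv,w_i\rangle$ is the $j$th Fourier coefficient of $v\bar w_i$, Bessel's inequality gives
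\begin{equation}\label{bessel}
\sum_{j\ge0}\|P_{\cW}S^jv\|^2\le2\lambda^2\|v\|^2\qquad(v\in H^2).
\end{equation}
Take $\cW=\cO$, for which $\lambda\lesssim1/\delta$. For $v\in\cO$, the vectors $S^jv$ stay in $\cO$ and have nonincreasing norms. So $\|S^{j_0}P_\cO\|\le1/2$ for some $j_0\lesssim\delta^{-2}$, and $\|S^jP_\cO\|\le2^{-\lfloor j/j_0\rfloor}$. As $t\delta^2\ge\rho^5/2$, we obtain
\begin{equation}\label{memory}
\sum_{j\ge t-1}\|S^jP_\cO\|\le e^{-\rho}.
\end{equation}
Since $\Gamma\one$ and $SB$ belong to $\cO$, it follows that $|\gamma_j|\le Me^{-\rho}$ for $j\ge t$ and that $\|B-P_tB\|_\infty\le e^{-\rho}$.

For positive definite matrices $\Sigma_1,\Sigma_2$, the centered Gaussian laws with these covariances are at total variation distance at most
\begin{equation}\label{tv}
\tfrac32\,\|\Sigma_1^{-1}\|\,\|\Sigma_1-\Sigma_2\|_F ;
\end{equation}
see \cite[Theorem 1.1]{DMR}. The joint law of the blocks is therefore within $\frac32M^2ne^{-\rho}\le n^{-2}$ of the product of their laws. \emph{In the proof of part (ii) we treat the blocks as independent.} Statements about a step are conditional on the blocks used before it.

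\subsection{Good stages}
Suppose that the bilinear form $\Gamma$ is nondegenerate on $V$. If the columns of $U$ form a basis of $V$, put
\[
K=U(U^\top\Gamma U)^{-1}U^\top,\qquad E=I-K\Gamma .
\]
Then $E$ is the projector with kernel $V$ and range $\cN=(\Gamma V)^\perp$. The Schur complement $\Gamma E=E^\top\Gamma E$ is symmetric, and its range lies in
\[
\cU=\cO\cap V^\perp .
\]
We call the stage \emph{good at level $s$} if $\Gamma$ is nondegenerate on $V$ and
\begin{itemize}
\item[(G1)] $\|E-E^\top\|\lesssim\varepsilon_s$;
\item[(G2)] $\|\Gamma E\|\lesssim\theta_s$;
\item[(G3)] $\fl K\lesssim\kappa$ and $\mom{\fl{\tilde K}}\lesssim\kappa$;
\item[(G4)] $\tilde K^\top$ has the same law as $\tilde K$, and $\mom{(\tilde K-K)\Gamma\varphi}\lesssim\|\varphi\|/\rho$ for each fixed $\varphi\in H^2$.
\end{itemize}
The initial stage is good at level $0$. Condition (G4) concerns one vector at a time; no bound in operator norm is claimed.

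If $\Pi$ is any projector and $P$ is the orthogonal projector on its range, then $\Pi-P=(\Pi-\Pi^\top)(I-P)$. So (G1) implies
\begin{equation}\label{orth}
E=P_\cN+\tilde O(\varepsilon_s)=I-P_V+\tilde O(\varepsilon_s).
\end{equation}
We have $\cN=BH^2\oplus\cW$, where $\cW=\cN\cap\cO$. Since $\Gamma w=\Gamma Ew$ on $\cW$, (G2) and Proposition \ref{deter} give
\begin{equation}\label{weak}
\|w\|_\infty\lesssim(\theta_s/\delta)\,\|w\|\qquad(w\in\cW).
\end{equation}

The corrector is an estimate of $E$. For the analysis we extend it to $H^2$ by reading $\hat\Gamma$ as $\Gamma+G$, which changes nothing on $\R^t$. Write $\cC=E+D$. The range of $D$ lies in $V$.

\begin{lemm}\label{corr}
At a good stage, for deterministic $w$, $W$ and $\varphi$,
\begin{align}
\mom{Dw}&\lesssim\|Ew\|/\rho+n^{-10}\|w\|,\label{ca}\\
\mom{(DW)^\top\Gamma\varphi}&\lesssim\big(\nu\fl{EW}+n^{-10}\|W\|\big)\|\varphi\|,\label{cb}\\
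\mom{\fl{DW}}&\lesssim\fl{EW}/\rho+n^{-9}\|W\|.\label{cc}
\end{align}
\end{lemm}

\begin{proof}
See Section \ref{pfcorr}.
\end{proof}

\subsection{Covering the undetected directions}
Fix a stage that is good at level $s<L$. Step 1 finds a space that almost contains $\cU$ and is close to a space of small height.

\begin{lemm}\label{cover}
For $v\in\cU$ we have $\|X_0v-v\|\lesssim\eta\|v\|$. Moreover, there is a matrix $A_0$ with columns in $\cN$ such that $\|X_0-A_0\|\lesssim\eta$ and $\fl{A_0}\lesssim\beta$.
\end{lemm}

\begin{proof}
Let $v\in\cU$ be a unit vector. Then $P_Vv=0$, and $P_\cN S^jv=P_\cW S^jv$ because $S^jv\in\cO$. By \eqref{orth}, \eqref{weak} and \eqref{bessel},
\[
\Phi(v)\lesssim\varepsilon^2+\frac{\theta^2}{\delta^2T}\le\varepsilon^2+\rho^{-2}\le2\varepsilon^2 .
\]
By \eqref{memory}, $\|v-P_tv\|\le e^{-\rho}$. Hence $\varepsilon\|(I-X_0)P_tv\|^2\le\Phi(P_tv)\lesssim\varepsilon^2$, which proves the first claim.

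Now let $w$ be a unit vector in the range of $X_0$. Then $\|P_Vw\|\le\eta$, and $\|(I-P_V)S^jw\|\le\eta$ for some $j<T$. By \eqref{orth}, $\|w-P_\cN w\|\lesssim\eta$ and
\[
\|P_{z^TBH^2}w\|\le\|P_{z^jBH^2}w\|=\|P_{BH^2}S^jw\|\le\|P_\cN S^jw\|\lesssim\eta .
\]
We have $\cN=\mathcal F\oplus z^TBH^2$ with $\mathcal F=\cW\oplus B\R^T$. So $w$ is within $\tilde O(\eta)$ of $\mathcal F$. By \eqref{weak} and $|B|=1$, unit vectors of $\mathcal F$ have sup norm $\tilde O(\beta)$. Take $A_0=P_{\mathcal F}X_0$ and use \eqref{flatLp}.
\end{proof}

\subsection{An upper bound on the height}
The noise in Step 3 depends on the height of the corrected matrix $EX$. An error of size $\eta$ in operator norm can have height $\eta\sqrt t$, so Lemma \ref{cover} does not suffice. Step 2 removes this error.

\begin{lemm}\label{flatten}
With high probability, $\|X-X_0\|\lesssim\eta$ and $\fl{EX}\lesssim\beta$.
\end{lemm}

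\begin{proof}
We show by induction that $\|X_i-X_0\|\lesssim\eta$ and that
\begin{equation}\label{inv}
EX_i=A_i+R_i,\qquad EA_i=A_i,\qquad\fl{A_i}\lesssim\beta,\qquad\|R_i\|\lesssim\eta,\qquad\|R_i\|_F\lesssim\zeta_i ,
\end{equation}
where $A_i$ and $R_i$ depend only on the blocks already used. In particular $\|A_i\|\lesssim1$. For $i=0$, take $A_0$ from Lemma \ref{cover} and $R_0=E(X_0-A_0)$.

Assume \eqref{inv} and draw the next corrector $\cC=E+D$. Put $D_1=DA_i$ and $D_2=D(X_i-A_i)$. Note that $E(X_i-A_i)=R_i$, that $1/\rho\le\eta$ and that $\zeta_{i+1}\ge1/n$. By \eqref{cc}, and by \eqref{ca} applied to each column, with high probability
\[
\fl{D_1}\lesssim\beta,\qquad\|D_2\|_F\lesssim\zeta_{i+1}.
\]
The columns of $EX_i$ lie in $\R^t$, so $\cC X_i=(P_tA_i+D_1)+P_tR_i+D_2$. This is a feasible point of \eqref{program} with value $\tilde O(1)$. The solution therefore satisfies
\[
\fl A\lesssim\beta,\qquad\|Z\|\lesssim\eta,\qquad\|Z\|_F\lesssim\zeta_i,\qquad\|Z'\|_F\lesssim\zeta_{i+1}.
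\]
In particular $\|X_{i+1}-X_0\|\lesssim\eta$. We now have two decompositions,
\[
EX_i-Z=(A-D_1)+(Z'-D_2)=P_tA_i+(P_tR_i-Z).
\]
In both, the first term has height $\tilde O(\beta)$. The remainder is small in Frobenius norm in the first decomposition, and in operator norm in the second. To combine them, let $\Pi$ be the orthogonal projector on the right singular vectors of $Z'-D_2$ with singular value above $\eta$. Then $\|\Pi\|_F\lesssim\zeta_{i+1}/\eta$. We have $EX_i-Z=A''+R''$, where
\[
A''=(A-D_1)(I-\Pi)+P_tA_i\Pi,\qquad R''=(Z'-D_2)(I-\Pi)+(P_tR_i-Z)\Pi .
\]
These satisfy $\fl{A''}\lesssim\beta$, $\|R''\|\lesssim\eta$ and $\|R''\|_F\lesssim\zeta_{i+1}$, and hence $\|A''\|\lesssim1$. Since $P_\cN EX_i=EX_i$,
\[
EX_{i+1}=P_\cN A''+\big(P_\cN R''+(P_\cN-E)Z\big).
\]
Call these two terms $A_{i+1}$ and $R_{i+1}$. The bounds on $R_{i+1}$ follow from \eqref{orth} and $\varepsilon\zeta_i\le\zeta_{i+1}$. The columns of $A''$ lie in $\R^t$, so \eqref{flatLp} and \eqref{weak} give
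\[
\fl{A_{i+1}}\le\fl{P_{BH^2}A''}+\fl{P_\cW A''}\lesssim\beta+\theta/\delta\lesssim\beta .
\]
This completes the induction. At the last index, $\fl{R_i}\le\sqrt t\,\|R_i\|_F\lesssim1\le\beta$.
\end{proof}

\subsection{Passing to the next level}\label{secnext}

\begin{prop}\label{next}
If a stage is good at level $s<L$, then with high probability the next stage is good at level $s+1$.
\end{prop}

\begin{proof}
Work on the event of Lemma \ref{flatten}. Put $F=EX$ and $\Sigma=F^\top\Gamma F=X^\top\Gamma F$. Then $\|F\|\lesssim1$, $\fl F\lesssim\beta$ and $\|\Sigma\|\lesssim\theta$. By Lemma \ref{cover} and the symmetry of $X_0$,
\begin{equation}\label{onU}
\|Xv-v\|+\|X^\top v-v\|\lesssim\eta\|v\|\qquad(v\in\cU).
\end{equation}
Note also that $\nu\beta=\theta/\rho^2$.

\emph{The error of $\hat\Sigma$.} Write $\cC X=F+DX$ and $\cC'X=F+D'X$. Since $P_V\Gamma F=0$,
\[
(\cC X)^\top\hat\Gamma(\cC'X)-\Sigma=(DX)^\top\Gamma D'X+(\cC X)^\top G\,\cC'X .
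\]
Apply this matrix to a fixed unit vector $y$. By independence, \eqref{cb} and \eqref{ca}, the first term contributes $\tilde O(\nu\beta)$ to the norm $\mom{\cdot}$. By Lemma \ref{noise}, \eqref{cc} and \eqref{ca}, so does the second. The transposed matrix is treated in the same way. Thus $\mom{(Y_j-\Sigma)y}\lesssim\theta/\rho^2$, and so
\[
\|\bE Y_j-\Sigma\|\lesssim\theta/\rho^2,\qquad\|\bE Y_j^2\|\lesssim\theta^2 .
\]
Minsker's inequality \cite[Theorem 3.1]{Minsker} states that, for i.i.d.\ symmetric $t\times t$ matrices and $\lambda,r>0$,
\[
\bP\Big(\Big\|\frac1{J\lambda}\sum_{j=1}^J\psi(\lambda Y_j)-\bE Y_1\Big\|\ge r\Big)\le2t\exp\Big(-J\lambda r+\tfrac12J\lambda^2\|\bE Y_1^2\|\Big).
\]
With $\lambda=1/(\theta\sqrt J)$, it gives $\|\hat\Sigma-\Sigma\|\lesssim\theta/\rho^2$ with high probability. We work on this event too.

\emph{Nondegeneracy.} The matrix $\Lambda_0=Q^\top\Sigma Q$ equals $\Lambda+\tilde O(\theta/\rho^2)$, so $\|\Lambda_0^{-1}\|\le2\rho/\theta$. The space $V^+$ is the $\Gamma$-orthogonal sum of $V$ and the range of $FQ$. Hence $\Gamma$ is nondegenerate on $V^+$, and
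\[
K^+=K+FQ\Lambda_0^{-1}Q^\top F^\top .
\]

\emph{Proof of} (G1). Let $\Omega=\Gamma FQ\Lambda_0^{-1}$, whose columns lie in $\cU$. Since $\Sigma Q=Q\Lambda_0+\tilde O(\theta/\rho^2)$,
\begin{equation}\label{Om}
X^\top\Omega=\Sigma Q\Lambda_0^{-1}=Q+\tilde O(1/\rho).
\end{equation}
By \eqref{onU}, $\|\Omega\|\lesssim1$ and $\Omega=Q+\tilde O(\eta)$. By \eqref{onU}, \eqref{orth} and $P_V\Omega=0$, we have $F\Omega=\Omega+\tilde O(\eta)$, and so $FQ=Q+\tilde O(\eta)$. Therefore
\[
E-E^+=FQ\Omega^\top=QQ^\top+\tilde O(\eta).
\]
So $E^+$ is symmetric up to $\tilde O(\eta)$, as required.

\emph{Proof of} (G2). The symmetric matrix $\Gamma E^+$ has its range in $\cU$, where $\|X^\top v\|\ge\|v\|/2$. Hence $\|\Gamma E^+\|\le4\|X^\top\Gamma E^+X\|$. By \eqref{Om},
\[
X^\top\Gamma E^+X=\Sigma-\Sigma Q\Lambda_0^{-1}Q^\top\Sigma=(I-QQ^\top)\hat\Sigma+\tilde O(\theta/\rho)=\tilde O(\theta/\rho).
\]

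\emph{Proof of} (G3). First, $\fl{K^+-K}\lesssim\beta\rho/\theta=\kappa$. Next, evaluate the columns of $\tilde K^+-\tilde K$ at a point $z$ of the circle. The resulting vector is $\cC'Xy$, where $y=Q\Lambda^{-1}Q^\top(\cC X)(z)^\top$. This $y$ is independent of $\cC'$, and $\mom{y}\lesssim\kappa$ by \eqref{cc}. Applying \eqref{ca} to its real and imaginary parts gives $\mom{\cC'Xy}\lesssim\kappa$.

\emph{Proof of} (G4). The symmetry in law follows by exchanging $\cC$ and $\cC'$. For a fixed unit vector $\varphi$, put $y=Q\Lambda^{-1}Q^\top(\cC'X)^\top\Gamma\varphi$ and $y_0=Q\Omega^\top\varphi$. Since $Q^\top F^\top\Gamma=\Lambda_0\Omega^\top$,
\[
y-y_0=Q\Lambda^{-1}\big((\Lambda_0-\Lambda)\Omega^\top\varphi+Q^\top(D'X)^\top\Gamma\varphi\big).
\]
By \eqref{cb}, $\mom{y-y_0}\lesssim(\rho/\theta)(\theta/\rho^2)=1/\rho$, and so $\mom y\lesssim1$. Finally,
\[
(\tilde K^+-K^+)\Gamma\varphi=(\tilde K-K)\Gamma\varphi+F(y-y_0)+DXy .
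\]
As $y$ is independent of $D$, \eqref{ca} gives $\mom{DXy}\lesssim1/\rho$. The other two terms obey the same bound.
\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{pf}
\emph{Part (i).} Here we use neither \eqref{bounded} nor any independence of the blocks. Fix a level and suppose that $\dim V>k$. Since $\Gamma_g$ has rank $k$, there is a unit vector $u\in V$ with $\Gamma_gu=0$. In $\sum_ju_jx_{\tau+j}$, the coefficient of $e_{\tau-1-i}$ is $(\Gamma_gu)_i/\sigma=0$ for every $i\ge0$. So this sum is a linear combination of $e_\tau,\dots,e_{\tau+t-1}$.

Let $\mathfrak F_i$ be generated by the innovations strictly before the origin of the block that gives $\hat\Gamma_i$ in \eqref{test}. By the preceding observation, $\bE[\hat\Gamma_iu\mid\mathfrak F_i]=0$. The vector $u$, all the $\tilde K_j$, and $\hat\Gamma_1,\dots,\hat\Gamma_{i-1}$ are $\mathfrak F_i$-measurable. Put
\[
y_0=1,\qquad y_i=u^\top(I-\tilde K_1\hat\Gamma_1)\cdots(I-\tilde K_i\hat\Gamma_i)u .
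\]
Given $\mathfrak F_i$, the variable $y_i$ is a polynomial of degree at most two in a Gaussian vector, with mean $y_{i-1}$. By the Carbery--Wright inequality \cite{CW}, a nonzero polynomial $y$ of this kind satisfies $\bP(|y|\le r(\bE y^2)^{1/2})=O(\sqrt r)$. Hence, when $y_{i-1}\ne0$,
\[
\bP\big(|y_i|\le n^{-9/m}|y_{i-1}|\ \big|\ \mathfrak F_i\big)=O(n^{-9/(2m)}).
\]
If none of these $m$ events occurs, then $|y_m|>n^{-9}$ and the level is rejected. A union bound over the levels proves (i).

\emph{Part (ii).} By Proposition \ref{next}, with high probability the last stage is good at level $L$. By \eqref{weak}, every $w\in\cW$ then satisfies $\|w\|\le\|w\|_\infty\lesssim\|w\|/\rho$. So $\cW=\{0\}$ and $\cN=BH^2$. With \eqref{orth}, this gives
\begin{equation}\label{found}
\dim V=k,\qquad\|P_V-P_\cO\|\lesssim\varepsilon_L .
\end{equation}
The product in \eqref{test} has the law of $\cC$, and $EP_V=0$. By \eqref{ca}, applied to each column, the left side of \eqref{test} is $\tilde O(n^{-19/2})$ with high probability. So level $L$ is accepted and $\hat k=k$. The bound on $\hat f$ is Lemma \ref{fit}. Including the cost of treating the blocks as independent, the failure probability is at most $n^{-2}+O(n^{-4})\le1/n$. \qed

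\subsection{Proof of Theorem \ref{lower}}\label{pflower}
By \eqref{Delta}, there is a $\Theta$ of degree less than $k$ with $\|\Gamma_g\Theta\|\le\min(2\Delta,\sqrt M)$. Let $g_*\in\mathcal R_{k-1}$ be as in Lemma \ref{spectral}, and put $f_*=|g_*|^2$. We have $g_*(0)=\sigma\ne0$. Reflecting the zeros of $g_*$ that lie in the disc shows that $f_*$ is the spectral density of a process \eqref{arma} of order less than $k$.

The $n\times n$ covariance matrices of the two processes differ by at most $\sqrt n\,\|f-f_*\|_{L^2}$ in Frobenius norm. By \eqref{tv} and Lemma \ref{spectral}, the laws of the two samples are at total variation distance
\[
O\big(M^{3/2}\sqrt n\,\Delta\log(eM/\Delta^2)\big),
\]
which is at most $1/4$ if $c_0$ is small. The event $\{\hat k=k\}$ has probability at most $1/4$ under $f_*$, and hence at most $1/2$ under $f$. \qed

\section{Conclusion}

Under \eqref{bounded}, the difficulty of selecting the order of an ARMA process is determined, up to a subpolynomial factor, by its distance to the models of lower order. A subspace method built from eigenvalue decompositions and convex programs reaches this limit and fits the model at the same time.

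The constants grow quickly as $\alpha$ decreases, and the procedure is not meant for practical use as it stands. We have not shown that $n^\alpha$ can be replaced by a power of $\log n$, nor that the polynomial dependence on $M$ can be avoided. We have also treated the state dimension $\max(p,q)$, and not $p$ and $q$ separately.

\section{Appendix: Technical intermediate results}

\subsection{Proof of Lemma \ref{noise}}\label{pfnoise}
We may assume that $\varphi$ and the columns $w_j$ of $W$ lie in $\R^t$. Then $N'w_j^\top\hat\Gamma\varphi=\langle y_j,y\rangle$, where $y_j=X_{past}^\top w_j$ and $y=X_{future}^\top\varphi$. Write $y_j=A_j\xi$ and $y=A\xi$ with $\xi$ standard Gaussian. Then
\[
{\rm Var}\langle y_j,y\rangle\le2\|A_j^\top A\|_F^2=2\,{\rm tr}\big({\rm Cov}(y_j)\,{\rm Cov}(y)\big).
\]
The matrix $\sum_j{\rm Cov}(y_j)$ is Toeplitz with symbol $f\sum_j|w_j|^2$, so its norm is at most $M\fl W^2$. Also ${\rm tr}\,{\rm Cov}(y)\le N'M\|\varphi\|^2$. Therefore
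\[
\bE\|W^\top G\varphi\|^2\le2M^2\fl W^2\|\varphi\|^2/N' .
\]
By Gaussian hypercontractivity, the $L^\ell$ norm of each coordinate is at most $\ell-1$ times its $L^2$ norm. Minkowski's inequality concludes. For $G^\top$, exchange past and future. \qed

\subsection{Proof of Lemma \ref{corr}}\label{pfcorr}
Put $F=EW$, and let $F+d_i$ be the result of applying the first $i$ factors of $\cC$ to $W$. Thus $d_0=K\Gamma W$ and $d_m=DW$. The columns of $d_i$ lie in $V$, so $d_i=K\Gamma d_i$. Since $\tilde K_i\Gamma F=0$,
\begin{equation}\label{rec}
d_i=(K-\tilde K_i)\Gamma d_{i-1}-\tilde K_iG_i(F+d_{i-1}),
\end{equation}
where $d_{i-1}$, $\tilde K_i$ and $G_i$ are independent.

If $W=w$ is a vector, then (G4), (G3) and Lemma \ref{noise} give
\[
\mom{d_i}\lesssim\mom{d_{i-1}}/\rho+\nu\kappa\big(\|F\|+\mom{d_{i-1}}\big).
\]
Since $\nu\kappa=1/\rho$ and $\rho^{-m}\le n^{-10}$, this proves \eqref{ca}.

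In general, let $\omega_i=\sup_{\|\varphi\|=1}\mom{d_i^\top\Gamma\varphi}$, so that $\omega_0\lesssim\|W\|$. At a point $z$ of the circle, $d_i(z)=K(z)\Gamma d_i$, and the deterministic row $K(z)$ has norm $\tilde O(\kappa)$. Hence
\begin{equation}\label{heightd}
\mom{\fl{d_i}}\lesssim\kappa\,\omega_i .
\end{equation}
Transposing \eqref{rec} gives, for a unit vector $\varphi$,
\[
d_i^\top\Gamma\varphi=d_{i-1}^\top\Gamma\big[(K-\tilde K_i^\top)\Gamma\varphi\big]-(F+d_{i-1})^\top G_i^\top\big[\tilde K_i^\top\Gamma\varphi\big].
\]
The two bracketed vectors are independent of $d_{i-1}$ and $G_i$. By (G4), their norms $\mom{\cdot}$ are $\tilde O(1/\rho)$ and $\tilde O(1)$. Lemma \ref{noise} and \eqref{heightd} now give
\[
\omega_i\lesssim\omega_{i-1}/\rho+\nu\big(\fl F+\kappa\,\omega_{i-1}\big)\lesssim\omega_{i-1}/\rho+\nu\fl F .
\]
This proves \eqref{cb}. Then \eqref{cc} follows from \eqref{heightd} and $\kappa\le n$. \qed

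\subsection{From transfer functions to spectral densities}

\begin{lemm}\label{spectral}
Assume \eqref{bounded}. Let $\Theta$ be a Blaschke product with $\|\Gamma_g\Theta\|\le d$, where $0<d\le\sqrt M$. Let $g_*$ be the projection of $g$ on $(z\Theta H^2)^\perp$. Then
\[
\big\|f-|g_*|^2\big\|_{L^2}=O\big(\sqrt M\,d\,\log(eM/d^2)\big).
\]
\end{lemm}

\begin{proof}
Let $w=g-g_*=P_{z\Theta H^2}g$ and $r=4+2\log(M/d^2)$. Then $\|w\|\le d$ by \eqref{hank}. By (H1), $\|w\|_{L^r}\le\lambda/e$ for some $\lambda=O(r\sqrt M)$. Splitting the circle according to whether $|w|\le\lambda$, we get
\[
\|w\|_{L^4}^4\le\lambda^2d^2+\lambda^4e^{-r}=O(\lambda^2d^2).
\]
It remains to use $|f-|g_*|^2|\le2\sqrt M|w|+|w|^2$.
\end{proof}

\subsection{Fitting the model}\label{pffit}

\begin{lemm}\label{fit}
Assume the hypotheses of Theorem \ref{main}(ii) and let $V$ satisfy \eqref{found}. From $V$ and the long block one can compute, in polynomial time, an ARMA spectral density $\hat f$ of order at most $k$ such that $\|\hat f-f\|_{L^2}^2\lesssim k/n$ with high probability.
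\end{lemm}

\begin{proof}
Put $\varepsilon=\varepsilon_L$, and let $\mathsf T_u$ denote multiplication by $u$ on $H^2$.

\emph{A uniform approximation of $B$.} We have $P_{BH^2}-S^\top P_{BH^2}S=BB^\top$. So the leading unit eigenvector $u_0$ of the finite matrix $(I-P_V)-S^\top(I-P_V)S$ satisfies $\|u_0-B\|\lesssim\varepsilon$, after changing the sign of $B$ if necessary. Let $u_1$ solve
\[
\min_{u\in\R^t}\ \|P_V\mathsf T_u\|+\|\Gamma_u(I-P_V)\|\qquad\text{subject to}\qquad\|u\|_\infty\le2,\quad\langle u,u_0\rangle=1 .
\]
Since $P_\cO\mathsf T_B=0$ and $\Gamma_BP_{BH^2}=0$, a multiple of $P_tB$ is feasible with value $\tilde O(\varepsilon)$. Hence $\|P_\cO\mathsf T_{u_1}\|$ and $\|\Gamma_{u_1}\mathsf T_B\|$ are $\tilde O(\varepsilon)$. These are the norms of the Hankel matrices formed from the negative and from the positive Fourier coefficients of $u_1\bar B$. By Nehari's theorem \cite{Peller}, each of these two sequences extends to the Fourier coefficients of a function of sup norm $\tilde O(\varepsilon)$. By (H1), $\|u_1\bar B-\langle u_1,B\rangle\|_{L^\ell}\lesssim\varepsilon$. Also $\langle u_1,B\rangle=1+\tilde O(\varepsilon)$. Applying \eqref{nik} to $u_1-P_tB$, we obtain
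\[
\|u_1-B\|_\infty\lesssim\varepsilon .
\]

By Rouch\'e's theorem, a polynomial $u$ with $\|u-B\|_\infty\le1/2$ has exactly $k$ zeros in the disc. If $\Theta_u$ is the Blaschke product with these zeros, then $\Theta_u/u\in H^\infty$ has norm at most $2$.

\emph{The covariances.} Let $r$ be the least integer with $\varepsilon^r\le1/n$; it depends only on $\alpha$. As $\Theta_{u_1}$ is within $\tilde O(\varepsilon)$ of $BH^\infty$ in sup norm, $\Theta=\Theta_{u_1}^r$ is within $\tilde O(1/n)$ of $BH^\infty$. Let $h=\Gamma\one=(\gamma_1,\gamma_2,\dots)$, so that $\Gamma=\Gamma_{zh}$. By \eqref{hank},
\[
\|P_{\Theta H^2}h\|=\|\Gamma\Theta\|\lesssim1/n .
\]
Compute $\hat\Gamma\one=P_th+G\one$ from the long block, and let $\hat h$ be its projection on $(\Theta H^2)^\perp$, a space of dimension $rk$. Apply Lemma \ref{noise} with $W=\one$ and with $\varphi$ running over an orthonormal basis of this space. Together with \eqref{memory}, it gives $\|\hat h-h\|^2\lesssim k/n$ with high probability. The computation of Section \ref{pfnoise} also shows that the empirical second moment $\hat\gamma_0$ of the long block is within $\tilde O(n^{-1/2})$ of $\gamma_0$. So $\tilde f=\hat\gamma_0+2\,{\rm Re}(z\hat h)$ satisfies $\|\tilde f-f\|_{L^2}^2\lesssim k/n$.

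\emph{The autoregressive part.} Let $u_2$ solve
\[
\min_{u\in\R^t}\ \|\Gamma_{z\hat h}u\|\qquad\text{subject to}\qquad\|u-u_1\|_\infty\le1/4 .
\]
By \eqref{hank}, the objective differs from $\|\Gamma u\|$ by at most $2\|\hat h-h\|$ on the feasible set. This set contains $P_tB$, so $\|\Gamma u_2\|^2\lesssim k/n$. By \eqref{hank} again,
\[
\|\Gamma_g\Theta_{u_2}\|=\|\Gamma(\Theta_{u_2}/g)\|\le2\sqrt M\,\|\Gamma u_2\|\lesssim\sqrt{k/n}.
\]
Let $\hat a$ be the denominator of $\Theta_{u_2}$.

\emph{The moving average part.} Consider the functions $\pi/|\hat a|^2$, where $\pi$ is a nonnegative cosine polynomial of degree at most $k$. They form a closed convex cone. Let $\hat f$ be the $L^2$ projection of $\tilde f$ on this cone, which is a semidefinite program. By Lemma \ref{spectral}, the cone contains a point within $\tilde O(\sqrt{k/n})$ of $f$. Hence $\|\hat f-f\|_{L^2}^2\lesssim k/n$. The Fej\'er--Riesz factorization of $\pi$ gives $\hat\sigma$ and $\hat b$.
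\end{proof}

Outside the event considered in the lemma, a step may be undefined, a zero count may differ from $\hat k$, or the projection may vanish. In these cases the procedure returns $\hat f=1$.

\subsection{Proof of \eqref{exbounds}}\label{pfex}
Put $w=k^{-1/2}\le1/4$. On the closed disc $|g-1|\le2/3$, which gives \eqref{bounded} with $M=9$. The functions $v_j=z^j/(1-wz^k)$, $0\le j<k$, form an orthogonal basis of $\cO$, with $\|v_j\|^2=1/(1-w^2)$. Direct computation gives
\[
\Gamma_gz^j=\tfrac12v_{k-2-j}\quad(0\le j\le k-2),\qquad\Gamma_gz^{k-1}=\tfrac w2v_{k-1}.
\]
Taking $\Theta=z^{k-1}$ in \eqref{Delta} shows that $\Delta\le w$. Since $\|P_\cO z^{k-1}\|^2=1-w^2$, we also have $\sigma_k(\Gamma_g)\le w$, and so $\sigma_k(\Gamma)\le\|g\|_\infty w\le2w$.

Conversely, let $\deg\Theta<k$, and let $u\in\R^k$ be such that $\Theta-u\in BH^2$. Then $\|u\|_\infty\ge1$, since otherwise $\Theta-u$ would have fewer than $k$ zeros in the disc, by Rouch\'e's theorem. By the Cauchy--Schwarz inequality,
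\[
1\le\sum_j|u_j|\le2\,(k-1+w^{-2})^{1/2}\,\|\Gamma_gu\|\le\sqrt{8k}\,\|\Gamma_g\Theta\| .
\]
Hence $\Delta\ge(8k)^{-1/2}$. \qed

\end{document}
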